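# KERNEL PCA BEYOND THE RKHS NORM: A THRESHOLD AT s = 3/2 FOR INTEGER-ORDER SOBOLEV KERNELS ON THE CIRCLE, AND NONE ON HIGHER-DIMENSIONAL TORI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For eigenvalues $\lambda_j\asymp j^{-\beta}$, empirical kernel PCA with $\ell$ components is known to attain the optimal order of reconstruction error in the interpolation space $[\mathcal H]^s$ when $0\le s\le1$ and $n\gtrsim\ell^{2\beta}$. The problem makes sense for all $s<2-1/\beta$ and all $n\ge\ell$. We study this whole range for Sobolev kernels on the torus $\mathbb T^d$, with a sampling density bounded above and below. For $d\ge2$, the optimal order holds in probability throughout the range, with no logarithmic loss. On the circle it does not. For every integer Sobolev order at least two, it holds for all $\ell\le n$ when $s<3/2$. When $s\ge3/2$, it holds if and only if $\ell/n$ stays away from one. We find the exponent of the loss, and our lower bound applies to every subspace of the span of the data. In particular, there are two kernels with identical eigenvalues and uniformly bounded eigenfunctions whose errors at $\ell=n$, $s=5/3$ are of order $n^{-1/3}$ and $n^{1/3+o(1)}$.

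## 1 INTRODUCTION

Kernel principal component analysis (Schölkopf et al., 1998) maps a point $X\sim P$ to the feature $k(X,\cdot)$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. It then projects this feature on the $\ell$ leading eigenfunctions of the covariance operator $\Sigma$. The empirical version uses the covariance $\widehat\Sigma$ of $n$ observations instead. Its quality is measured by the reconstruction error, the mean squared norm of the residual at a new point.

Anonymous (n.d.) measures the residual in the interpolation space $[\mathcal H]^s$, which is $L_2(P)$ for $s=0$ and $\mathcal H$ for $s=1$. For $\lambda_j\asymp j^{-\beta}$, Corollary 3.4 of that paper gives the optimal order $\ell^{1-(2-s)\beta}$ provided that

$$0\le s\le1\qquad\text{and}\qquad n\gtrsim\ell^{2\beta}.$$

The error is defined there for every $s\ge0$. Its optimal value is finite exactly when $s<2-1/\beta$, and as many as $n$ components can be computed. How much of the remaining range can be reached?

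A new difficulty appears at $s>1$. The projection is orthogonal in $\mathcal H$, so it can enlarge a vector in a stronger norm, and the method can overfit. We show that the eigenvalues do not decide whether this happens. For Sobolev kernels, the dimension of the domain matters, through the frequency of tight clusters of sample points.

### 1.1 Related Works

**Reconstruction error for $s\le1$.** Bounds in the RKHS norm go back to Shawe-Taylor et al. (2005) and Blanchard et al. (2007). Rudi et al. (2013) treat Schatten-type metrics, and Sriperumbudur & Sterge (2022) treat $s=0$. Under polynomial decay, Reiss & Wahl (2020) reach $\ell\le cn$ for $s=1$. They assume sub-Gaussian features, which excludes Sobolev kernels.

**Interpolation of rough functions.** For $s>1$ and $\ell=n$, our problem is dual to kernel interpolation of functions that lie outside the RKHS. The bounds of Narcowich et al. (2006), Tuo & Wang (2020) and Wynne et al. (2021) for this problem contain a power of the mesh ratio. That ratio grows polynomially in $n$ for independent points. Krieg & Sonnleitner (2024) show that random points are often optimal for Sobolev approximation when the algorithm may be chosen freely. Lemma A.1 follows their idea of averaging over the holes in the sample instead of using the largest one.

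**Overshoot near close points.** Cubic spline interpolation can diverge on irregular meshes (Marsden, 1974). For noisy labels, Rakhlin & Zhai (2019) and Buchholz (2022) derive $L_2$ lower bounds from Sobolev bounds on the interpolant. Joshi et al. (2024) exploit close pairs of random points for univariate networks. Our lower bound uses related ideas, with larger clusters at many scales.

**Table 1:** Ranges in which the order $\ell^{1-(2-s)\beta}$ is attained.

| | Setting | Norms | Components |
|---|---|---|---|
| Reiss & Wahl (2020) | sub-Gaussian features | $s=1$ | $\ell\le cn$ |
| Anonymous (n.d.) | bounded kernel | $s\le1$ | $\ell\le cn^{1/(2\beta)}$ |
| Theorem 3.2 | Sobolev, $d\ge2$ | $s<2-1/\beta$ | all $\ell\le n$ |
| Corollary 3.4 | Sobolev, $d=1$, integer order $\ge2$ | $s<3/2$ | all $\ell\le n$ |
| Corollary 3.4 | same | $3/2\le s<2-1/\beta$ | iff $\limsup\ell/n<1$ |

### 1.2 Our Contributions

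The first two results assume a periodic Sobolev kernel and a density bounded above and below. This is stronger than polynomial eigenvalue decay.

**Removing both restrictions when $d\ge2$.** The optimal order holds for every $s$ for which the error can be finite, and for every $\ell\le n$ (Theorem 3.2).

**A sharp obstruction when $d=1$.** For integer order $r\ge2$ and $3/2<s<2-1/\beta$, the error exceeds the optimum by the factor

$$\Big(\frac{n}{n-\ell+1}\Big)^{\frac{r(2s-3)}{r-1}},$$

up to an arbitrarily small increase of the exponent. At $s=3/2$ the loss is at least logarithmic. No other $\ell$-dimensional subspace of the span of the data avoids it (Theorem 3.3).

**Limits of spectral assumptions.** Two kernels with the same eigenvalues can lie on opposite sides of consistency (Example 3.5). Under polynomial decay alone, keeping all components can make the error diverge for every $s>1$ (Proposition 3.7).

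## 2 PRELIMINARIES

**Notations.** We write $\mu_i(T)$ for the singular values of an operator and $\|T\|_{\mathcal L^q}$ for its Schatten norm. The sample $X_1,\dots,X_n$ is i.i.d. from $P$, and $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the Lebesgue $L_2$ norm is $\|\cdot\|_2$, and

$$\|f\|_{a,h}^2=\sum_{\xi\in\mathbb Z^d}(1+|2\pi h\xi|^2)^a|\widehat f(\xi)|^2,\qquad\|f\|_{H^a}=\|f\|_{a,1}.$$

Positive constants $c,C$ may depend on $k$, $P$, $s$, the confidence level $\delta$ and auxiliary exponents. They never depend on $n$ or $\ell$.

### 2.1 Kernel Principal Component Analysis

Let $k$ be bounded and continuous, and let $P$ have full support. The eigenfunctions $\phi_j$ of $\Sigma=\mathbb E[k(X,\cdot)\otimes k(X,\cdot)]$ then form an orthonormal basis of $\mathcal H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Let $(\widehat\lambda_j,\widehat\phi_j)$ be the eigenpairs of $\widehat\Sigma$, with ties broken arbitrarily. Put

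$$S_n=\operatorname{span}\{k(X_i,\cdot):i\le n\}.$$

The $\mathcal H$-orthogonal projection on a subspace $V$ is $\Pi_V$. If $V\subseteq S_n$, then $\Pi_Vf$ depends only on the values of $f$ on the sample.

### 2.2 Reconstruction Error with the Interpolation Space Norm

The space $[\mathcal H]^s$ has orthonormal basis $(\lambda_j^{(s-1)/2}\phi_j)_j$. Define

$$\mathcal R_s(V)=\mathbb E_{X\sim P}\|k(X,\cdot)-\Pi_Vk(X,\cdot)\|_{[\mathcal H]^s}^2 .$$

Write $R_{\Sigma,\ell,s}$ and $R_{\widehat\Sigma,\ell,s}$ for its values at the leading $\ell$-dimensional eigenspaces of $\Sigma$ and $\widehat\Sigma$. For $s\le1$, the next statement is contained in Theorem 2.5 and Lemma A.1 of Anonymous (n.d.).

**Proposition 2.1.** *For $0\le s\le2$ and every $\ell$-dimensional $V\subseteq\mathcal H$,*

$$\mathcal R_s(V)=\sum_j\lambda_j^{1-s}\|\phi_j-\Pi_V\phi_j\|_{L_2(P)}^2\ \ge\ \sum_{j>\ell}\lambda_j^{2-s}=R_{\Sigma,\ell,s}.$$

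*Proof.* The $j$-th coefficient of the residual in the basis $(\phi_j)$ is $(\phi_j-\Pi_V\phi_j)(X)$, which gives the identity. The sum is the squared Hilbert–Schmidt norm of $I-\Pi_V:[\mathcal H]^{2-s}\to L_2(P)$. Here $I$ has singular values $\lambda_j^{1-s/2}$. If the sum is finite, then $\Pi_V$ is bounded and has rank $\ell$, so the Eckart–Young theorem applies. ∎

## 3 MAIN RESULTS

### 3.1 Upper Bounds for Sobolev Kernels

**Assumption 3.1.** The domain is $\mathbb T^d$. The distribution $P$ has a density between two positive constants $\underline p$ and $\overline p$. The space $\mathcal H$ equals $H^r(\mathbb T^d)$ with an equivalent norm, for some real $r>d/2$.

This covers periodic Matérn and spline kernels, but translation invariance is not required. The min–max principle gives $\lambda_j\asymp j^{-\beta}$ with $\beta=2r/d$. Hence $R_{\Sigma,\ell,s}\asymp\ell^{1-(2-s)\beta}$ for $s<2-1/\beta$. Almost surely $\dim S_n=n$. Set

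$$\eta=\frac{n-\ell+1}{n},\qquad s_m=2-\frac m{2r},\qquad\rho_m=\frac{2r(s-s_m)}{m-1},$$

where $m$ is a positive integer and $\rho_m$ is used only for $m\ge2$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Let $m=\lceil r\rceil$, $0\le s<2-1/\beta$ and $\delta,\varepsilon\in(0,1)$. There is $C$ such that, for each pair $1\le\ell\le n$, the following holds with probability at least $1-\delta$.*

*(i) If $d\ge2$, or if $d=1$ and $s<s_m$, then $R_{\widehat\Sigma,\ell,s}\le CR_{\Sigma,\ell,s}$.*

*(ii) If $d=1$ and $s\ge s_m$, then $R_{\widehat\Sigma,\ell,s}\le C\eta^{-\rho_m-\varepsilon}R_{\Sigma,\ell,s}$.*

Case (ii) can occur only when $m\ge2$. The proof is in Appendix A.1.

### 3.2 A Lower Bound on the Circle

**Theorem 3.3.** *Suppose Assumption 3.1 holds with $d=1$. Let $m$ be an integer with $2\le m<r+1/2$, let $s_m\le s<2-1/\beta$, and let $\delta\in(0,1)$. There are $c,n_0$ such that for $n\ge n_0$, with probability at least $1-\delta$, every $1\le\ell\le n$ and every $\ell$-dimensional $V\subseteq S_n$ satisfy*

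$$\frac{\mathcal R_s(V)}{R_{\Sigma,\ell,s}}\ \ge\ \begin{cases}c\log(e/\eta),&s=s_m,\\ c\,\eta^{-\rho_m},&s>s_m.\end{cases}$$

The subspace may be chosen with full knowledge of $P$. Thus the bound also covers Nyström kernel PCA with landmarks $X_1,\dots,X_n$, however much further data it uses. The proof is in Appendix A.2.

The two theorems give the same threshold and exponent whenever $m-1/2<r\le m$. Integer orders have the simplest form.

**Corollary 3.4.** *Suppose Assumption 3.1 holds with $d=1$ and an integer $r\ge2$. Let $0\le s<2-1/(2r)$ and $1\le\ell_n\le n$.*

*(i) The ratio $R_{\widehat\Sigma,\ell_n,s}/R_{\Sigma,\ell_n,s}$ is bounded in probability if and only if $s<3/2$ or $\limsup\ell_n/n<1$.*

*(ii) In probability,*

$$\frac{\log R_{\widehat\Sigma,n,s}}{\log n}\longrightarrow1-2r(2-s)+\frac{r\max\{2s-3,0\}}{r-1}.$$

*In particular, $R_{\widehat\Sigma,n,s}\to\infty$ in probability when $s>2-\frac1r+\frac1{2r^2}$, although $R_{\Sigma,n,s}\to0$.*

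*Proof.* Take $m=r$, so that $s_m=3/2$, and combine the two theorems with Proposition 2.1. ∎

**Example 3.5 (Equal spectra, opposite behavior).** Order the real trigonometric basis $(e_j)$ of $L_2(\mathbb T^d)$ by the length of the frequency. Let $P$ be uniform and let $k(x,y)=\sum_jj^{-4}e_j(x)e_j(y)$. In every dimension, $\lambda_j=j^{-4}$ and $|e_j|\le\sqrt2$, and Assumption 3.1 holds with $r=2d$. Yet, in probability,

$$R_{\widehat\Sigma,n,5/3}\asymp n^{-1/3}\quad(d=2),\qquad R_{\widehat\Sigma,n,5/3}=n^{1/3+o(1)}\quad(d=1).$$

**Remark 3.6 (Kriging).** Under Assumption 3.1, let $f$ be a centered Gaussian process, independent of the sample, whose RKHS is $H^\sigma$ with $d/2<\sigma<r$. Expanding $f$ in an orthonormal basis of $H^\sigma$ and using (1) below gives

$$\mathbb E_f\|f-\Pi_{S_n}f\|_2^2\asymp R_{\widehat\Sigma,n,\,2-\sigma/r}.$$

So for $d\ge2$, kriging at independent sites keeps the optimal order $n^{1-2\sigma/d}$ in probability, however much the smoothness is overspecified. No mesh ratio appears. For $d=1$ and integer $r$, it keeps this order if and only if $r<2\sigma$.

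### 3.3 Kernel PCA under Polynomial Eigenvalue Decay Alone

For $s\le1$, every subspace satisfies $\mathcal R_s(V)\le\lambda_1^{1-s}\operatorname{tr}\Sigma$. Under eigenvalue decay alone, even boundedness ends at $s=1$.

**Proposition 3.7.** *For each $\beta>1$ there are a bounded kernel and a distribution with $\lambda_j\asymp j^{-\beta}$ such that, for every $1<s<2-1/\beta$, we have $\mathcal R_s(S_n)\ge\exp(cn^{1/\beta})$ with probability tending to one.*

## 4 CONCLUSION

Under Assumption 3.1, the fixed-dimensional rate of Anonymous (n.d.) extends to the largest possible range when $d\ge2$. On the circle, for integer orders at least two, the extension to all $\ell\le n$ stops exactly at $s=3/2$. Discarding any fixed fraction of the components restores the rate.

Two questions are left open. $i)$ For $d=1$ and $r\in(m,m+1/2]$ with $m\ge1$ an integer, our bounds do not locate the threshold. $ii)$ At and above the threshold, we determine the loss only up to a factor $\eta^{-\varepsilon}$.

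## REFERENCES

Anonymous. Bounds on the reconstruction error of kernel PCA with interpolation spaces norms. Manuscript under double-blind review, n.d.

G. Blanchard, O. Bousquet, and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 66, 2007.

S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

C. de Boor. How small can one make the derivatives of an interpolating function? *J. Approx. Theory*, 13, 1975.

J. Favard. Sur l'interpolation. *J. Math. Pures Appl.*, 19, 1940.

N. Joshi, G. Vardi, and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*, 2024.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 44, 2024.

W. R. Madych. An estimate for multivariate interpolation II. *J. Approx. Theory*, 142, 2006.

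M. Marsden. Cubic spline interpolation of continuous functions. *J. Approx. Theory*, 10, 1974.

F. Narcowich, J. Ward, and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*, 24, 2006.

A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

M. Reiss and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*, 48, 2020.

A. Rudi, G. Canas, and L. Rosasco. On the sample complexity of subspace learning. *NeurIPS*, 2013.

B. Schölkopf, A. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10, 1998.

J. Shawe-Taylor, C. Williams, N. Cristianini, and J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inform. Theory*, 51, 2005.

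B. Sriperumbudur and N. Sterge. Approximate kernel PCA: Computational versus statistical trade-off. *Ann. Statist.*, 50, 2022.

I. Steinwart and C. Scovel. Mercer's theorem on general domains: On the interaction between measures, kernels, and RKHSs. *Constr. Approx.*, 35, 2012.

R. Tuo and W. Wang. Kriging prediction with isotropic Matérn correlations: Robustness and experimental designs. *JMLR*, 21, 2020.

G. Wynne, F.-X. Briol, and M. Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *JMLR*, 22, 2021.

## A PROOFS OF MAIN RESULTS

In Sections A.1 and A.2, put $\sigma=r(2-s)>d/2$.

For $0<\theta<1$, the space $[\mathcal H]^\theta$ is the real interpolation space $[L_2(P),\mathcal H]_{\theta,2}$ (Steinwart & Scovel, 2012, Theorem 4.6). Hence $[\mathcal H]^{2-s}=H^\sigma$ with equivalent norms when $s>1$. For $V\subseteq S_n$ and continuous $f$, define $\Pi_Vf=\Pi_Vg$, where $g\in\mathcal H$ is any function agreeing with $f$ on the sample. Proposition 2.1 gives, with deterministic constants,

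$$\mathcal R_s(V)\asymp\|I-\Pi_V:H^\sigma\to L_2\|_{\mathcal L^2}^2\qquad(1<s<2-1/\beta).\tag{1}$$

We use the following localization. Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\chi(y-z)^2=1$. Let $h=1/L$ with $L\in\mathbb N$. For $z\in\{0,\dots,L-1\}^d$, define the pieces of a periodic function $f$, and the gluing of functions $g_z$ on $\mathbb R^d$, by

$$f_z(y)=h^{d/2}\chi(y)f(h(z+y)),\qquad\mathcal G(g_z)(x)=h^{-d/2}\sum_{z\in\mathbb Z^d}(\chi g_{z\bmod L})(x/h-z).$$

Then $\mathcal G(f_z)=f$. Lemma B.1 collects the bounds for these maps.

### A.1 Proof of Theorem 3.2

Let $L$ be the smallest power of two with $L^d\ge2\ell$. Put $h=1/L$ and $\bar N=nh^d\ge2^{-d-1}$. Then $R_{\Sigma,\ell,s}\asymp\ell h^{2\sigma}$.

Let $\Pi$ project on $\widehat\phi_1,\dots,\widehat\phi_\ell$, and let $Q=I-\Pi$. Let $\mathcal H_*$ be $\mathcal H$ with the norm

$$\|u\|_*^2=\|u\|_n^2+h^{2r}\|u\|_{\mathcal H}^2,$$

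and let $\iota:\mathcal H_*\to L_2(P)$ be the inclusion. We use fewer than ten random events and choose constants so that each fails with probability at most $\delta/10$.

**Step 1: two basic estimates.** Ky Fan's principle gives

$$\lceil\ell/2\rceil\,\widehat\lambda_\ell\le\sum_{j>\lfloor\ell/2\rfloor}\widehat\lambda_j\le\sum_{j>\lfloor\ell/2\rfloor}\langle\phi_j,\widehat\Sigma\phi_j\rangle_{\mathcal H}.$$

The right side has mean at most $C\ell^{1-\beta}$. By Markov's inequality we may assume $\widehat\lambda_\ell\le Ch^{2r}$. Since $\|Qg\|_n^2\le\widehat\lambda_\ell\|g\|_{\mathcal H}^2$, this and Lemma A.1 let us assume

$$\|Qg\|_*\le Ch^r\|g\|_{\mathcal H}\quad(g\in\mathcal H),\qquad\|\iota\|_{\mathcal L^q}^q\le C\ell,\tag{2}$$

for the at most two exponents $q\ge2$ needed below.

**Step 2: the case $s\le1$.** Let $v_i$ be an orthonormal eigenbasis of $Q\Sigma Q$ in the range of $Q$, with eigenvalues $\alpha_i$. By (2), $\alpha_i\le Ch^{2r}\mu_i(\iota)^2$. Jensen's inequality gives

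$$R_{\widehat\Sigma,\ell,s}=\operatorname{tr}(\Sigma^{1-s}Q\Sigma Q)=\sum_i\alpha_i\langle v_i,\Sigma^{1-s}v_i\rangle_{\mathcal H}\le\sum_i\alpha_i^{2-s}\le C\ell h^{2\sigma}.$$

Since $s_m>1$, this case falls under (i). From now on $s>1$, so $d/2<\sigma<r\le m$.

**Step 3: reduction to one patch.** Split $H^\sigma=F_0\oplus F_1$ into the frequencies $|\xi|\le L$ and $|\xi|>L$. On $F_0$ we have $\|f\|_{\mathcal H}\le Ch^{\sigma-r}\|f\|_{H^\sigma}$. By (2) with $q=2$, the space $F_0$ contributes at most $C\ell h^{2\sigma}$ to (1). Also

$$\|I:F_1\to L_2\|_{\mathcal L^2}^2\le C\sum_{|\xi|>L}|\xi|^{-2\sigma}\le C\ell h^{2\sigma}.$$

It remains to bound $\Pi$ on $F_1$.

Let $Y_z$ be the set of $y\in(-1,1)^d$ for which $h(z+y)$ is a sample point, and let $N_z=|Y_z|$. For a deterministic $A\in[1,\infty]$, define quadratic forms in the values of $\varphi$ on $Y_z$:

$$\mathcal K_{A,z}(\varphi)=\min_{g\in H^m(\mathbb R^d)}\Big\{\|g\|_{H^m}^2+\frac{A^2}{\bar N}\sum_{y\in Y_z}|\varphi(y)-g(y)|^2\Big\},$$

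$$\mathcal E_z(\varphi)=\mathcal K_{A,z}(\varphi)+\frac1{\bar N}\sum_{y\in Y_z}|\varphi(y)|^2.$$

For $A=\infty$, the minimum is over $g$ that interpolate $\varphi$ on $Y_z$. Let $w_z$ be the trace of $\mathcal E_z$ on $H^\sigma(\mathbb R^d)$. Suppose that

$$\widehat\lambda_\ell\ge h^{2r}A^{-2}.\tag{3}$$

This is automatic when $A=\infty$.

The functions $\widehat\lambda_j^{-1/2}\widehat\phi_j$ are orthonormal for the empirical inner product, and $\Pi f=\sum_{j\le\ell}\widehat\lambda_j^{-1}\langle f,\widehat\phi_j\rangle_n\widehat\phi_j$. Therefore, for every $g\in\mathcal H$,

$$\|\Pi f\|_n\le\|f\|_n,\qquad\|\Pi f\|_{\mathcal H}\le\|g\|_{\mathcal H}+\widehat\lambda_\ell^{-1/2}\|f-g\|_n.$$

Take $g=\mathcal G(g_z)$, where $g_z$ attains $\mathcal K_{A,z}(f_z)$. Lemma B.1(i) gives $h^{2r}\|g\|_{\mathcal H}^2\le C\sum_z\|g_z\|_{H^m}^2$. The identity $\sum_z\chi(\cdot-z)^2=1$ and Cauchy–Schwarz give

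$$\|f\|_n^2=\frac1{\bar N}\sum_z\sum_{y\in Y_z}|f_z(y)|^2,\qquad\|f-g\|_n^2\le\frac1{\bar N}\sum_z\sum_{y\in Y_z}|f_z(y)-g_z(y)|^2.$$

With (3), we obtain $\|\Pi f\|_*^2\le C\sum_z\mathcal E_z(f_z)$.

By Lemma B.1(i), the map $f\mapsto(f_z)$ from $F_1$ to $\bigoplus_zH^\sigma(\mathbb R^d)$ has norm at most $Ch^\sigma$. On that direct sum, the form $\sum_z\mathcal E_z$ is block diagonal. The min–max principle thus gives, for $p>1$,

$$\|\Pi:F_1\to\mathcal H_*\|_{\mathcal L^{2p}}^{2p}\le Ch^{2\sigma p}\sum_zw_z^p.$$

Compose with $\iota$ and apply Hölder's inequality for Schatten norms, using (2) with $q=2p/(p-1)$. This bounds $\|\Pi:F_1\to L_2\|_{\mathcal L^2}^2$ by $C\ell^{1-1/p}h^{2\sigma}(\sum_zw_z^p)^{1/p}$. There are at most $C\ell$ patches. So Markov's inequality gives, on the event (3),

$$R_{\widehat\Sigma,\ell,s}\le C\ell h^{2\sigma}(1+W),\qquad W=\max_z(\mathbb Ew_z^p)^{1/p}.\tag{4}$$

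**Step 4: many points per patch.** Suppose $\bar N\ge N_0$, where $N_0$ is a large constant depending on $\delta$. In each of the $L^d$ grid cubes of side $h$, place a rescaled copy of a smooth bump that equals one on the concentric cube of side $h/2$.

By Chernoff's bound, an inner cube contains fewer than $\underline p\,2^{-d-1}\bar N$ points with probability at most $e^{-c\bar N}$. With probability at least $1-2e^{-cN_0}$, at least half of the inner cubes contain that many points or more. Their bumps span a space of dimension at least $\ell$. For $u$ in this space, with coefficient vector $v$, we have $\|u\|_n^2\ge ch^d|v|^2$. Lemma B.1(iv) gives $\|u\|_{\mathcal H}^2\le Ch^{d-2r}|v|^2$. Thus (3) holds with a constant $A$.

Choosing $g=0$ in $\mathcal K_{A,z}$ shows that $w_z\le CN_z/\bar N$. Hence $W\le C$ for $p=2$, and (4) proves the theorem in this case.

In the remaining steps $\bar N<N_0$, so $\bar N\asymp1$ and $L^d\asymp n$. Let $J_z$ map data on $Y_z$ to their minimum-norm interpolant in $H^m(\mathbb R^d)$. Let $M_z$ be its norm with respect to the Euclidean norm of the data.

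**Step 5: the case $d\ge2$.** Take $A=\infty$ and fix $\sigma_0\in(d/2,\sigma)$. As a map into $H^m$, the operator $J_z$ has norm at most $C\sqrt{N_z}M_z$ on $H^{\sigma_0}$ and at most one on $H^m$. By interpolation, its norm on $H^\sigma$ is at most $(C\sqrt{N_z}M_z)^\theta$, where $\theta=(m-\sigma)/(m-\sigma_0)<1$. Its rank is $N_z$, so

$$w_z\le CN_z+CN_z^2M_z^{2\theta}.$$

Choose $p>1$ with $2\theta p<2\le d$. Lemma A.2(i) gives $W\le C$.

**Step 6: the case $d=1$, $s<s_m$.** Write $\langle\xi\rangle=(1+\xi^2)^{1/2}$. The reproducing kernel of $H^\sigma(\mathbb R)$ is $\frac1{2\pi}\int\langle\xi\rangle^{-2\sigma}e^{i\xi(y-y')}d\xi$. Extending the forms to complex data, we get

$$w_z\le CN_z+\frac1{2\pi}\int\langle\xi\rangle^{-2\sigma}\,\mathcal K_{A,z}(e^{i\xi\cdot})\,d\xi.\tag{5}$$

Take $A=\infty$ and put $b=2m-1-m/p$. Lemma A.2(ii) and Minkowski's inequality give $W\le C+C\int\langle\xi\rangle^{b-2\sigma}d\xi$. The condition $s<s_m$ means $2\sigma>m$, and $b\downarrow m-1$ as $p\downarrow1$. So the integral is finite for $p$ close to one. This completes (i).

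**Step 7: the case $d=1$, $s\ge s_m$.** Now $1<2\sigma\le m$. Fix $a\in(0,1)$ and put $A_0=C_0\eta^{-1/a}$. Call a sample point *bad* if it belongs to a patch with $M_z>A_0$. By Lemma A.2(i), the expected number of bad points is at most $CnA_0^{-a}$. For large $C_0$, Markov's inequality lets us assume that there are fewer than $\eta n$ bad points, that is, at most $n-\ell$.

Let $v\in\mathbb R^n$ be data vanishing at the bad points. On each patch, apply $J_z$ to the data $h^{1/2}\chi v$, and glue the results. This defines a linear map $v\mapsto u$ with $u(X_i)=v_i$. Patches with $M_z>A_0$ carry zero data, so

$$h^{2r}\|u\|_{\mathcal H}^2\le CA_0^2h|v|^2\le CA_0^2\|u\|_n^2.$$

These $u$ form a space of dimension at least $\ell$. Hence (3) holds with $A=C\eta^{-1/a}$.

Choosing either the interpolant or $g=0$ gives $\mathcal K_{A,z}(e^{i\xi\cdot})\le CN_z\min(M_z,A)^2$. By Lemma A.2(i), its $p$-th moment is at most $CA^{2p-a}$. Also $\mathcal K_{A,z}\le\mathcal K_{\infty,z}$. With $D=A^{2-a/p}$, inequality (5) and Lemma A.2(ii) yield

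$$W\le C+C\int\langle\xi\rangle^{-2\sigma}\min(\langle\xi\rangle^b,D)\,d\xi\le CD^{(b+1-2\sigma)/b},$$

because $1<2\sigma<b+1$. As $a\uparrow1$ and $p\downarrow1$, the resulting exponent of $1/\eta$ tends to $(m-2\sigma)/(m-1)=\rho_m$. Now (4) proves (ii). ∎

#### A.1.1 Technical results for the proof of Theorem 3.2

**Lemma A.1.** *For every $q\ge2$, $\mathbb E\|\iota\|_{\mathcal L^q}^q\le C\ell$.*

*Proof.* Since $\|u\|_*\ge h^r\|u\|_{\mathcal H}$, we have $\mu_i(\iota)\le h^{-r}\lambda_i^{1/2}\le C(\ell/i)^{r/d}$.

For integers $0\le t\le\log_2L$, consider the grid of side $h_t=2^th$. Call a cube *sparse* if it has fewer than $\underline p\,nh_t^d/2$ sample points. By Chernoff's bound, the number $B_t$ of sparse cubes satisfies $\mathbb EB_t\le C\ell\exp(-c2^{td})$.

Suppose $u$ vanishes at the centers of the sparse cubes. Apply Lemma B.1(iii) with these centers and, in each other cube, the sample point at which $|u|$ is smallest. This gives $\|u\|_{L_2(P)}\le C_12^{tr}\|u\|_*$. Hence at most $B_t$ singular values of $\iota$ exceed $C_12^{tr}$. After enlarging $C_1$, none exceeds $C_1L^r$. Therefore

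$$\mathbb E\|\iota\|_{\mathcal L^q}^q\le C\sum_i\min\{1,(\ell/i)^{qr/d}\}+C\sum_t2^{trq}\,\mathbb EB_t\le C\ell,$$

where we used $qr/d>1$. ∎

**Lemma A.2.** *Suppose $\bar N\le N_0$. The following hold uniformly in $z$.*

*(i) For $0<a<d$ and $q\ge0$, $\mathbb E[N_z^qM_z^a]\le C$.*

*(ii) For $d=1$, $p>1$ and $\xi\in\mathbb R$, $\mathbb E[\mathcal K_{\infty,z}(e^{i\xi\cdot})^p]\le C\langle\xi\rangle^{(2m-1)p-m}$.*

*Proof.* Drop the index $z$. The variable $N$ is binomial with bounded mean, so $\mathbb EK^N$ is bounded for every constant $K$. Given $N$, the points of $Y$ are i.i.d. with a bounded density. Fix a cutoff $\omega\in C_c^\infty((-2,2)^d)$ equal to one on $[-1,1]^d$.

(i) The function

$$x\mapsto\omega(x)\prod_{j\ne i}\frac{(x-y_j)\cdot(y_i-y_j)}{|y_i-y_j|^2}$$

equals one at $y_i$ and vanishes on the rest of $Y$. Its $H^m$ norm is at most $C^N\prod_{j\ne i}|y_i-y_j|^{-1}$. Hence $M^a\le C^N\sum_i\prod_{j\ne i}|y_i-y_j|^{-a}$. Given $N$ and $y_i$, the factors are independent, and they have bounded means because $a<d$. So $\mathbb E[M^a\mid N]\le C^N$, which proves (i).

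(ii) We use the construction of Favard (1940); see also de Boor (1975). Sort $Y$ as $t_1<\dots<t_N$. Let $\varphi=e^{i\xi\cdot}$, and write $\varphi[S]$ for its divided difference on a set $S$. If $N\le m$, let $g=p_1$ be the interpolating polynomial of least degree.

Otherwise, let $p_j$ be the polynomial of degree less than $m$ that interpolates $\varphi$ at $t_j,\dots,t_{j+m-1}$. Comparing zeros and leading coefficients gives

$$p_{j+1}(x)-p_j(x)=(t_{j+m}-t_j)\,\varphi[t_j,\dots,t_{j+m}]\prod_{i=1}^{m-1}(x-t_{j+i}).$$

Let $\theta_j$ be a rescaled copy of a fixed smooth step, rising from $0$ to $1$ across the longest gap between nodes in $[t_j,t_{j+m}]$. Put

$$g=p_1+\sum_{j=1}^{N-m}\theta_j\,(p_{j+1}-p_j).$$

At $t_i$, the terms with $j>i-m$ vanish and the others have $\theta_j=1$. So $g(t_i)=p_{\max(1,i-m+1)}(t_i)=\varphi(t_i)$.

The longest gap has length at least $(t_{j+m}-t_j)/m$. By the Leibniz rule, the $m$-th derivative of the $j$-th term is at most $C|\varphi[t_j,\dots,t_{j+m}]|$ in modulus. It is supported in $[t_j,t_{j+m}]$, and these intervals have bounded overlap. Moreover, $g=p_1$ to the left of $t_1$. Writing $p_1$ in Newton form, we obtain in both cases

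$$\mathcal K_\infty(\varphi)\le\|\omega g\|_{H^m}^2\le C\sum_{\substack{S\subseteq Y\\1\le|S|\le m}}|\varphi[S]|^2+C\sum_{\substack{S\subseteq Y\\|S|=m+1}}\operatorname{diam}(S)\,|\varphi[S]|^2.\tag{6}$$

Put $\Xi=\langle\xi\rangle$. We claim that each set $S$ of $\nu+1$ points has an ordering $y_0,\dots,y_\nu$ such that

$$|\varphi[S]|\le2^\nu\prod_{i=1}^\nu\min(\Xi,D_i^{-1}),\qquad D_i=\operatorname{diam}\{y_0,\dots,y_i\}.$$

If $\Xi\operatorname{diam}S\le1$, this follows from $|\varphi[S]|\le\sup|\varphi^{(\nu)}|/\nu!$. Otherwise, the recursion for divided differences gives $|\varphi[S]|\le2|\varphi[S']|/\operatorname{diam}S$, where $S'$ omits one of the two extreme points. Put the omitted point last and use induction.

Let $U_i=\min(\Xi,|y_i-y_0|^{-1})$. Each term in the first sum of (6) is at most $CU_1^2\cdots U_\nu^2$ for some ordering, with $\nu\le m-1$. Each term in the second sum is at most $CU_1^2\cdots U_{m-1}^2U_m$, since $D_m\min(\Xi,D_m^{-1})\le1$.

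Bound (6) by the sum of these products over all ordered tuples of distinct points. The number of tuples is polynomial in $N$. For a fixed tuple of indices, the $U_i$ are independent given $N$ and $y_0$. Their conditional $\gamma$-th moments are at most $C\Xi^{\gamma-1}$ for every $\gamma>1$. So each product has conditional $p$-th moment at most

$$C\,\Xi^{(m-1)(2p-1)+p-1}=C\,\Xi^{(2m-1)p-m}.$$

Summing by Minkowski's inequality and then averaging over $N$ proves (ii). ∎

### A.2 Proof of Theorem 3.3

Since $s\ge s_m>1$, formula (1) applies. Let $T=I-\Pi_{S_n}:H^\sigma\to L_2$. If $V\subseteq S_n$ has dimension $\ell$, then $\Pi_{S_n}-\Pi_V$ has rank $n-\ell$. By Eckart–Young,

$$\mathcal R_s(V)\ge c\sum_{i\ge n-\ell+1}\mu_i(T)^2.\tag{7}$$

We bound these singular values from below.

**Step 1: counting clusters.** Put $h=1/n$ and divide the circle into $n$ cells of length $h$, each with a local coordinate $y\in[0,1)$. Let $0<\tau\le\tau_0$, where $\tau_0\le1/(8m)$ is a small constant. Call a cell a *$\tau$-cluster* if it contains exactly $m$ sample points and their coordinates satisfy

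$$y_1\in[1/4,1/2],\qquad y_{j+1}-y_j\in[\tau,2\tau]\quad(1\le j<m).$$

All of these points lie in $[1/4,3/4]$. For large $n$, a given cell is a $\tau$-cluster with probability at least

$$\frac{n!}{(n-m)!}\Big(\frac{\underline p}n\Big)^m\frac{\tau^{m-1}}4\Big(1-\frac{\overline p}n\Big)^n\ge c_1\tau^{m-1}.$$

Set $\tau_i=(2i/(c_1n))^{1/(m-1)}$. This is at most $\tau_0$ for $i\le c_2n$, where $c_2=c_1\tau_0^{m-1}/2$. The expected number of $\tau_i$-clusters is at least $2i$. By Lemma B.2 and Chebyshev's inequality, there are fewer than $i$ with probability at most $C/i$.

Choose a large power of two $i_0$, depending on $\delta$, and sum these probabilities. With probability at least $1-\delta$, there are at least $i$ $\tau_i$-clusters for every power of two $i\in[i_0,c_2n]$. We work on this event.

**Step 2: clusters force a large interpolant.** Fix $\tau$, and let $v=(v_z)$ be a real vector indexed by the $\tau$-clusters. Choose $\psi\in C_c^\infty((-1,1))$ with $\psi(0)=1$, and $\omega\in C_c^\infty((0,1))$ equal to one on $[1/4,3/4]$. On the cluster $z$, define

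$$f=v_z\,\psi\Big(\frac{y-y_1}\tau\Big),\qquad g=v_z\,\omega(y)\prod_{j=2}^m\frac{y-y_j}{y_1-y_j}.$$

Set both functions to zero on all other cells. They agree on the whole sample. With $B=h\tau^{-2(m-1)}|v|^2$, Lemma B.1(iv) gives

$$\|f\|_2^2\le C\tau^{2m-1}B,\qquad\|f\|_{H^\sigma}^2\le C(\tau h)^{1-2\sigma}|v|^2,\qquad h^{2r}\|g\|_{\mathcal H}^2\le CB.\tag{8}$$

Let $u=\Pi_{S_n}f=\Pi_{S_n}g$. Since $\|u\|_{\mathcal H}\le\|g\|_{\mathcal H}$, we have $\|u\|_{r,h}^2\le C(\|u\|_2^2+B)$.

The function $u$ agrees with $f$ on the sample, and $u\in C^{m-1}$ because $r>m-1/2$. By the mean value theorem for divided differences, each cluster contains a point $x_z$ with

$$h^{m-1}|u^{(m-1)}(x_z)|=\frac{(m-1)!\,|v_z|}{\prod_{j\ge2}|y_1-y_j|}\ge c\,\tau^{-(m-1)}|v_z|.$$

Fix $r'\in(m-1/2,r)$ and put $\theta=r'/r<1$. Apply Lemma B.1(ii) to $h^{m-1}u^{(m-1)}$ with order $r'-m+1>1/2$, and then Hölder's inequality to the Fourier coefficients. This gives

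$$cB\le\|u\|_{r',h}^2\le\|u\|_2^{2(1-\theta)}\|u\|_{r,h}^{2\theta}\le C\|u\|_2^{2(1-\theta)}(\|u\|_2^2+B)^\theta.$$

Hence $\|u\|_2^2\ge cB$, with $c$ independent of $\tau$ and $\tau_0$. For small $\tau_0$, (8) now gives

$$\|Tf\|_2^2=\|f-u\|_2^2\ge cB\ge c\,h^{2\sigma}\tau^{2\sigma-2m+1}\|f\|_{H^\sigma}^2.$$

**Step 3: summing over scales.** Let $i\in[i_0,c_2n]$ be a power of two. With $\tau=\tau_i$, the last inequality holds on a space of functions $f$ of dimension at least $i$. Since $(2m-1-2\sigma)/(m-1)=1+\rho_m$, we obtain

$$\mu_i(T)^2\ge c\,n^{-2\sigma}(n/i)^{1+\rho_m}.$$

By monotonicity of singular values, this extends to all $1\le i\le c_2n/2$ for large $n$, with a smaller $c$. For $\eta\le c_2/4$, inequality (7) yields

$$\mathcal R_s(V)\ge c\,n^{1-2\sigma}\int_\eta^{c_2/2}x^{-1-\rho_m}\,dx.$$

In this range $\ell\asymp n$ and $R_{\Sigma,\ell,s}\asymp n^{1-2\sigma}$, so both claimed bounds follow. For $\eta>c_2/4$, they follow from Proposition 2.1 after decreasing $c$. ∎

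### A.3 Proof of Proposition 3.7

Take the discrete space $\mathbb N\times\{0,+,-\}$. Give each of the three points of block $j$ the probability $\pi_j=c_\beta j^{-\beta}$, where $c_\beta$ normalizes the total mass. For orthonormal vectors $u_1,v_1,u_2,v_2,\dots$, let $k$ be the inner product of the features

$$\Phi(j,0)=u_j,\qquad\Phi(j,\pm)=e^{-j}(u_j\pm v_j).$$

Then $u_j$ and $v_j$ are eigenvectors of $\Sigma$, with eigenvalues $\pi_j(1+2e^{-2j})$ and $2\pi_je^{-2j}$. For small $t$, the number of eigenvalues above $t$ is of order $t^{-1/\beta}$. So $\lambda_j\asymp j^{-\beta}$.

For $n^{1/\beta}\le j\le2n^{1/\beta}$, consider the event that block $j$ contains exactly one observation, namely $(j,+)$. Its probability is $n\pi_j(1-3\pi_j)^{n-1}\ge c$ for large $n$. By Lemma B.2 and Chebyshev's inequality, at least one of these events occurs with probability tending to one.

For such a block, $u_j-\Pi_{S_n}u_j=(u_j-v_j)/2$. The point $(j,0)$ alone therefore gives, for large $n$,

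$$\mathcal R_s(S_n)\ge\tfrac14\,\pi_j\,(2\pi_je^{-2j})^{1-s}\ge\exp(cn^{1/\beta}).\qquad∎$$

## B AUXILIARY RESULTS

Both lemmas are standard, and we include short proofs. Part (iii) of the first is a sampling inequality of the type in Madych (2006).

**Lemma B.1.** *Let $h=1/L$ with $L\in\mathbb N$, and let $a\ge0$. The following hold with constants independent of $h$.*

*(i) $\sum_z\|f_z\|_{H^a(\mathbb R^d)}^2\le C\|f\|_{a,h}^2$ and $\|\mathcal G(g_z)\|_{a,h}^2\le C\sum_z\|g_z\|_{H^a(\mathbb R^d)}^2$.*

*(ii) If $a>d/2$, then $h^d\sum_E\sup_E|f|^2\le C\|f\|_{a,h}^2$, where $E$ runs over the grid cubes of side $h$.*

*(iii) If $Z$ consists of one point from each grid cube, then $\|u\|_2^2\le Ch^d\sum_{x\in Z}|u(x)|^2+Ch^{2r}\|u\|_{H^r}^2$.*

*(iv) Let $0<w\le1$. Suppose smooth functions $\psi_z$ have disjoint supports of volume at most $Cw^d$, and $|\partial^\alpha\psi_z|\le C_\alpha w^{-|\alpha|}$. Then $\|\sum_zv_z\psi_z\|_{H^a}^2\le Cw^{d-2a}|v|^2$.*

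*Proof.* For integer $a$, we have $\|f\|_{a,h}^2\asymp\sum_{|\alpha|\le a}h^{2|\alpha|}\|\partial^\alpha f\|_2^2$. Then (i) follows from the Leibniz rule and bounded overlap. Interpolation gives the other values of $a$.

For (ii), use $|f(x)|^2=h^{-d}\sum_{z\in\mathbb Z^d}|f_{z\bmod L}(x/h-z)|^2$, bounded overlap, the Sobolev embedding on $\mathbb R^d$, and (i).

For (iii), write $|u|_Z^2=h^d\sum_{x\in Z}|u(x)|^2$. Split $u=u_0+u_1$, where $u_0$ contains the frequencies with $|2\pi h\xi|\le\kappa\le1$. Applying (ii) to $\nabla u_0$ gives

$$\|u_0\|_2\le|u_0|_Z+Ch\|\nabla u_0\|_{r,h}\le|u_0|_Z+C\kappa\|u_0\|_2.$$

Fix $\kappa$ with $C\kappa\le1/2$, so that $\|u_0\|_2\le2|u|_Z+2|u_1|_Z$. By (ii) again, $\|u_1\|_2+|u_1|_Z\le C\|u_1\|_{r,h}\le Ch^r\|u\|_{H^r}$.

Part (iv) is immediate for integer $a$. For other $a$, use $\|f\|_{H^a}\le\|f\|_2^{1-a/b}\|f\|_{H^b}^{a/b}$ with an integer $b>a$. ∎

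**Lemma B.2.** *Fix $m\ge1$, and let $E_z$ be disjoint sets with $P(E_z)\le C/n$. Let $\mathcal A_z$ be the event that $E_z$ contains exactly $m$ observations and that these lie in a prescribed symmetric measurable subset of $E_z^m$. For large $n$, the count $Z=\sum_z\mathbf 1_{\mathcal A_z}$ satisfies $\operatorname{Var}Z\le C\,\mathbb EZ$.*

*Proof.* Let $a_z=P(E_z)$, and let $\gamma_z$ be the $P^m$-measure of the prescribed subset. Then $\mathbb P(\mathcal A_z)=\binom nm\gamma_z(1-a_z)^{n-m}$. For $z\ne z'$,

$$\mathbb P(\mathcal A_z\cap\mathcal A_{z'})=\binom nm\binom{n-m}m\gamma_z\gamma_{z'}(1-a_z-a_{z'})^{n-2m}\le\frac{\mathbb P(\mathcal A_z)\,\mathbb P(\mathcal A_{z'})}{(1-a_z)^m(1-a_{z'})^m}.$$

Hence $\operatorname{Var}Z\le\mathbb EZ+C(\mathbb EZ)^2/n$. Since $Z\le n$, the claim follows. ∎
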